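# The capacity of random linear vector channels under a budget of matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coding over a large random linear vector channel whose receiver accesses the $N\times K$ matrix $H$ only through matrix-vector products, all other computation being free. The singular bases of $H$ are independent Haar matrices, its spectrum is bounded and convergent, the input alphabet is finite, and the code does not depend on the bases. For every memoryless output channel with finite mutual information under Gaussian inputs, we prove a single-letter formula for the capacity under $o(N)$ products. Every smaller rate is achieved with a bounded number of products, and a strong converse holds for all codes and all adaptive decoders. For binary inputs, Gaussian noise and Welch bound equality sequences, we also determine the spectral efficiency under $\delta N$ products, for every $\delta\in[0,1]$, up to an additive error logarithmic in its value. When the load $\beta=K/N$ grows and the noise variance is $1/\beta$, approaching the Shannon capacity takes $(1-o(1))N$ products, as many as reading the whole matrix.

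## I. Introduction

In a linear vector channel, $K$ symbols are mixed by a matrix $H$ and observed through noise. Large system analysis has supplied formulas for the mutual information [2], [3], as well as detectors whose main cost is multiplication by $H$ and $H^{\rm T}$. Kabashima [1] derived both heuristically from one integral formula, for Haar singular bases and general memoryless outputs. Related detectors now have rigorous state evolutions [4]–[7].

When the saddle point equations have several solutions, such detectors can stop at a poor one. A designer may change both the code and the decoder, however, so this failure does not tell us which rates are reachable at a comparable cost.

Earlier work varies one of the two at a time. Rates of particular iterative receivers have been computed as areas under mean square error curves, assuming that suitably matched codes exist [8], [9]. Superposition codes have been used to meet constraints on such curves for Gaussian inputs [10]. For uncoded signals and matrices with independent entries, message passing is optimal among Lipschitz first-order methods with boundedly many iterations [11], [12]. There are also lower bounds for polynomials of sublinear degree in the spiked Wigner model [13], and for adaptive products in eigenvector computation and linear systems [14], [15].

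The present article optimizes over codes and decoders together. Theorem 1 gives the exact capacity under a sublinear number of products for the general model of [1], with finite input alphabets. Theorem 2 treats all larger budgets for the example of [1], up to a logarithmic error. These results restrict access to $H$. They are not lower bounds on the running time of algorithms that read all its entries.

Section II defines the model. Section III states and proves the capacity formula. Section IV treats Welch bound equality sequences, and Section V summarizes.

## II. Model definition

Let $H=UDV^{\rm T}$, where $U$ and $V$ are independent Haar orthogonal matrices and $D$ is a deterministic $N\times K$ diagonal matrix. We let $K/N\to\beta\in(0,\infty)$. The eigenvalues of $D^{\rm T}D$ are at most a constant $\lambda_{\max}$, and their empirical distribution tends to $\rho$. Averages over $\rho$ are written $\langle\cdot\rangle$, and we assume $\tau=\beta\langle\lambda\rangle>0$.

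Given $\Delta=Hx$, the real outputs $y_\mu$ are drawn independently from $P(\cdot|\Delta_\mu)$. We assume that
$$I(W;Y)<\infty\quad\text{for every centered Gaussian }W,\text{ where }Y\sim P(\cdot|W).\tag{1}$$
This covers Gaussian noise and every finite output alphabet. Some such condition is needed, because without noise one row of $H$ determines a discrete input.

Let $P_X$ have full support on a finite set $\mathcal X\subset\mathbb R$, with $\mathbb EX^2=1$. A *code* is a sequence of deterministic sets $\mathcal C\subset\mathcal X^K$ whose words have empirical distributions tending uniformly to $P_X$. The input $x$ is uniform on $\mathcal C$.

A *decoder* knows $y$, $D$, the channel law and the code. It requests products $Hv$ and $H^{\rm T}u$ for real vectors chosen by any measurable, adaptive, randomized rule, and then guesses $x$. Let $C_\delta$ be the supremum of the rates $\liminf K^{-1}\ln|\mathcal C|$ at which the error probability can tend to zero with at most $\delta N+o(N)$ products. Since $N$ products reveal $H$, $C_1$ is the Shannon capacity for these codes when the receiver knows $H$.

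An *observation of $z$ at signal-to-noise ratio (SNR) $\gamma$* is $\sqrt\gamma z+g$. Here and below, $g$ and $Z$ denote independent standard Gaussian vectors and scalars. Let $M(\gamma)$ be the minimum mean square error (MMSE) per component given this observation and some side information. We use three standard facts.

- **(a)** $1/M(\gamma)-\gamma$ is nondecreasing. This follows by combining an estimate linearly with a further observation.
- **(b)** $M/2$ is the derivative of the mutual information per component [16], and $M$ is continuous.
- **(c)** For a scalar in $\mathcal X$, $M$ is Lipschitz and $M(\gamma)\le Ce^{-c\gamma}$, with constants depending only on $\mathcal X$.

## III. Analysis

### A. A formula for the capacity

Let a standard Gaussian $z\in\mathbb R^K$ be observed at SNR $A-1\ge0$, and let $Dz$ be observed at SNR $b$. The limiting MMSEs of $z$ and $Dz$ are
$$M_2(A,b)=\Big\langle\frac1{A+b\lambda}\Big\rangle,\qquad M_3(A,b)=\beta\Big\langle\frac\lambda{A+b\lambda}\Big\rangle .$$
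Let $M_4(s)$ be the MMSE of $W\sim\mathcal N(0,\tau)$ given $Y$ and $\sqrt sW+Z$. It is positive by Eq. (1). Put
$$\Phi(A,b)=\frac1{M_2}-A,\qquad \Psi(A,b)=\frac1{M_3}-b-\frac1\tau,\qquad \Theta(s)=\frac1{M_4}-s-\frac1\tau .$$
These functions are continuous and nonnegative. By (a) they are nondecreasing in each argument, and $\Psi$ is strictly increasing in $A$.

By Eq. (1) and lower semicontinuity of mutual information,
$$I(W;Y\,|\,W+\theta Z)=I(W;Y)-I(W+\theta Z;Y)\to0\qquad(\theta\to0)\tag{2}$$
for every centered Gaussian $W$. For variance $\tau$ and $\theta^2=1/s$, the Gaussian entropy bound shows that the left side is at least $\frac12\ln(1+\Theta(s)/(s+1/\tau))$. Hence $\Theta(s)=o(s)$.

Since also $\Psi\le(A+b\lambda_{\max})/\tau$, the iteration
$$(b,s)\leftarrow(\Theta(s),\Psi(A,b))\tag{3}$$
increases from $(0,0)$ to a finite fixed point $(b_A,s_A)$. Define
$$\Gamma(A)=\Phi(A,b_A),\qquad a(r)=\inf\{A\ge1:\Gamma(A)>r\},\qquad \psi(r)=\frac1{r+a(r)},$$
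with $\inf\emptyset=\infty$. Then $\Gamma$ is nondecreasing and $\psi$ is nonincreasing. In the notation of [1], the variables $(A,b,r,s)$ correspond to $(\Lambda_x,\,1/\Lambda_u,\,\widehat\chi_x,\,1/\widehat\chi_u-1/\tau)$.

A *disclosure* is a nondecreasing family $(\mathcal S_r)_{r\ge0}$ of $\sigma$-fields on a probability space carrying $X\sim P_X$. Its *error curve* is
$$m(r)={\rm mmse}(X\mid\mathcal S_r,\ \sqrt rX+Z).$$

**Theorem 1.** *Under the assumptions of Section II,*
$$C_0=\sup\Big\{\frac12\int_0^\infty m(r)\,dr:\ m\text{ is the error curve of a disclosure and }m\le\psi\Big\}.\tag{4}$$
*Every smaller rate is achieved with a number of products independent of $K$, and with polynomially many arithmetic operations and evaluations of fixed functions. At every larger rate, the success probability of any decoder with $o(N)$ products tends to zero, even if products with $U,U^{\rm T},V,V^{\rm T}$ are allowed.*

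To interpret Eq. (4), let $m_X$ be the MMSE of $X$ without side information. For Gaussian noise, the replica prediction for the information per symbol is the minimum of $i(r)=\frac12\int_0^rm_X+\frac12\int_r^\infty\psi$ (compare [9]). Suppose that $m_X-\psi$ starts negative and changes sign exactly at $r_1<r_2<r_3$. Since $m\le\min(m_X,\psi)$,
$$C_0\le i(r_1)+i(r_3)-i(r_2)<\min_r i(r).$$
Thus a free energy barrier costs rate whatever code is used.

### B. A comparison formula for adaptively probed Haar matrices

Number the spaces containing $x$, $V^{\rm T}x$, $DV^{\rm T}x$ and $\Delta$ as 1, 2, 3 and 4. A *query* in these spaces is answered by applying $V^{\rm T}$, $V$, $U$ and $U^{\rm T}$, respectively. Two queries simulate a product with $H$ or $H^{\rm T}$. We write $n\in\{K,N\}$ for the dimension of the space at hand.

The *frame* of a space is the list of queries and answers lying in it so far. By linearity, we may take each query to be a unit vector orthogonal to the frame. All frames are then orthonormal.

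For a fixed order of the queried spaces, a *profile* is a list of numbers $c_1,\dots,c_T$ whose residuals
$$\chi_t=1-\sum_{i\le t,\ \text{spaces }1,2}c_i^2,\qquad \omega_t=\tau-\sum_{i\le t,\ \text{spaces }3,4}c_i^2$$
are positive. The number $\sqrt n\,c_i$ will be the coordinate of the signal along query $i$ and along its answer.

Let $v_i^-$ and $v_i$ be the values of the relevant residual before and after step $i$, and set
$$\alpha_i=c_i/\sqrt{v_i^-v_i},\qquad\text{so that}\qquad\alpha_i^2=1/v_i-1/v_i^- .$$
Let $r_t$, $A_t-1$, $b_t$ and $s_t$ be the sums of $\alpha_i^2$ over those $i\le t$ whose *answers* lie in spaces 1, 2, 3 and 4, respectively. Then
$$1/\chi_t=r_t+A_t,\qquad 1/\omega_t=b_t+s_t+1/\tau .\tag{5}$$

In this subsection and the next, fix a code and a decoder with $T=o(K)$ queries. Pass to a subsequence on which the success probability is bounded away from zero. By adding queries, we may assume that the spaces are visited cyclically and that the final guess lies in the span of frame 1.

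We first smooth the model. Choose $\eta\to0$ with $T\ln(1/\eta)=o(K)$. Let $\mathbb P'$ be the law under which
$$z^1=x,\qquad z^2=V^{\rm T}x+\eta g,\qquad z^3=Dz^2,\qquad z^4=U(z^3+\xi)+\eta g',$$
and $y$ is the channel output for $z^4$. Here $\xi$ is an independent centered Gaussian vector with covariance $\eta^2(\lambda_{\max}I-DD^{\rm T})$.

**Lemma 1.** *Under $\mathbb P'$ the decoder succeeds with probability at least $e^{-o(K)}$.*

*Proof.* Given $(x,U,V)$, the vector $z^4-Hx$ is white Gaussian noise of variance $2\theta^2:=\eta^2(\lambda_{\max}+1)$. Put $P_\theta(\cdot|w)=\mathbb EP(\cdot|w+\theta Z)$.

Condition both models on $|Hx|^2/N\in[\tau/2,3\tau/2]$, an event of probability $1-o(1)$. The relative entropy between their laws of $(x,U,V,y)$ is $N\,\mathbb Ek(\Delta_1)$, where
$$k(w)={\rm KL}\big(P(\cdot|w)\,\|\,P_{\sqrt2\theta}(\cdot|w)\big).$$
The vector $\Delta$ is rotation invariant. Hence the density of $\Delta_1$ is at most a constant times that of $W\sim\mathcal N(0,2\tau)$. With $W'=W+\theta Z$, convexity and data processing give
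$$\mathbb Ek(W)\le\mathbb E\,{\rm KL}\big(P(\cdot|W)\|P_\theta(\cdot|W')\big)\le I(W;Y|W')+\mathbb E\,{\rm KL}\big(P_{W|W'}\|\mathcal N(W',\theta^2)\big).$$
The first term tends to zero by Eq. (2), and the second is $O(\theta^2)$. The relative entropy is therefore $o(K)$. The success probabilities $p,p'$ in the two conditioned models satisfy $p\ln(1/p')\le o(K)+\ln2$. ∎

Call an outcome *typical* if the four numbers $|z^j|^2/n$ are within $\zeta$ of $1,1,\tau,\tau$, and $\eta|g|,\eta|g'|,|\xi|\le\zeta\sqrt N$. For fixed $\zeta$, this fails with exponentially small probability. We can therefore let $\zeta\to0$ so slowly that $T\ln(1/\zeta)=o(K)$ and typical success still has probability at least $e^{-o(K)}$.

Given a profile, let $\mathcal E_t$ be the following event.

- The stated bounds on the $|z^j|$ and on $|\xi|$ hold.
- In each space $j$, the coordinates of $z^j/\sqrt n$ along the frame are within Euclidean distance $C\zeta$ of the corresponding part of the profile. Here the frames include the first $t$ steps and, if $t<T$, query $t+1$ without its answer.

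These events decrease in $t$. On typical outcomes the coordinate vectors in spaces 1 and 2 differ by $O(\zeta)$, as do those in spaces 3 and 4. The set of profiles has a $\zeta$-net of size $(C/\zeta)^T=e^{o(K)}$. Hence some deterministic profile satisfies $\mathbb P'(\text{success},\mathcal E_T)\ge e^{-o(K)}$. Fix it.

On success $x$ lies in the span of frame 1, so $\chi_T=o(1)$. Keeping the words with $\mathbb P'(\mathcal E_T|x)\ge\mathbb P'(\mathcal E_T)/2$ gives a subcode $\mathcal C'$ with
$$|\mathcal C'|\ge e^{-o(K)}|\mathcal C|,\qquad \mathbb P'(\mathcal E_t|x)\ge e^{-o(K)}\quad(x\in\mathcal C',\ t\le T).\tag{6}$$

We now define a law $\mathbb Q_t$ that involves no Haar matrices. Draw $x$, $z^2\sim\mathcal N(0,I)$, $z^4\sim\mathcal N(0,\tau I)$ and $\xi$ independently. Put $z^1=x$ and $z^3=Dz^2$, and draw $y$ from $z^4$. Run the decoder for $t$ steps. If answer $i$ belongs to space $j$, produce it by projecting
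$$\alpha_iz^j+g_i\tag{7}$$
orthogonally to the frame and normalizing. The decoder then sees the four vectors only through $y$ and through observations at SNRs $r_t$, $A_t-1$, $b_t$ and $s_t$.

**Proposition 1.** *Fix $\kappa>0$. Uniformly over $x\in\mathcal C$ and over $t$ with $\chi_t,\omega_t\ge\kappa$,*
$$\mathbb P'(\mathcal E_t|x)\le e^{o(K)}\,\mathbb Q_t(\mathcal E_t|x).$$

*Proof.* Let $\mathbb Q$ draw the vectors as $\mathbb Q_t$ does, but answer queries using independent Haar matrices $U,V$. Let $\mathcal G_t$ be generated by the $z^j$, $\xi$, $y$, the decoder's randomness and the first $t$ answers. We compare both laws with $\mathbb Q$ on $\mathcal G_t$. Likelihood ratios restricted by overlaps with the queries were used for spiked matrices in [14].

*Upper bound for $\mathbb P'$.* Let $\varphi_v$ be the white Gaussian density of variance $v$. Then
$$\frac{d\mathbb P'}{d\mathbb Q}=\frac{\varphi_{\eta^2}(z^2-V^{\rm T}x)}{\varphi_1(z^2)}\cdot\frac{\varphi_{\eta^2}(z^4-U(z^3+\xi))}{\varphi_\tau(z^4)} .$$
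Given $\mathcal G_t$, the matrices are independent Haar isometries between the complements of the frames. The conditional mean of the first numerator is therefore at most $\eta^{-T}q(z^\perp)$. Here $z^\perp$ is the component of $z^2$ orthogonal to its frame. The density $q$ is that of a uniform point on a sphere of radius $O(\sqrt K)$ plus white noise of variance $\eta^2$.

This density is radial, and $|\nabla\ln q|\le C\sqrt K/\eta^2$ near $z^\perp$. It thus varies by a bounded factor across a shell of thickness $\eta^2/\sqrt K$, whose mass is at most one. On $\mathcal E_t$ the shell has squared radius $K(\chi_t+o(1))$ and lies in dimension $K-o(K)$. Hence
$$q(z^\perp)\le e^{o(K)}(2\pi e\chi_t)^{-K/2}.$$
The denominator is $e^{o(K)}(2\pi e)^{-K/2}$. Treating the second factor in the same way, we obtain on $\mathcal E_t$
$$\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P'}{d\mathbb Q}\Big|\mathcal G_t\Big]\le e^{o(K)}\chi_t^{-K/2}(\omega_t/\tau)^{-N/2}.\tag{8}$$

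*Lower bound for $\mathbb Q_t$.* Under $\mathbb Q$, answer $p_i$ is uniform on the unit sphere orthogonal to the preceding frame. Its density under $\mathbb Q_t$, relative to this law, is
$$L_i=\mathbb E_R\exp\big(\alpha_iR\,p_i\cdot z^j-\tfrac12\alpha_i^2|z^\perp|^2\big).$$
Here $z^\perp$ is the component of $z^j$ orthogonal to that frame, and $R$ is the norm of a standard Gaussian vector of dimension $n-o(n)$.

Put $\nu_i=v_i^-/v_i$. Changing the variance of that Gaussian vector to $\nu_i$ and applying Jensen's inequality gives
$$\ln L_i\ge\alpha_i\sqrt{\nu_i}\,(p_i\cdot z^j)\,\mathbb ER-\tfrac12\alpha_i^2|z^\perp|^2-\tfrac n2(\nu_i-1-\ln\nu_i).$$
Substitute $p_i\cdot z^j=\sqrt n\,c_i$, $\mathbb ER=\sqrt n$ and $|z^\perp|^2=nv_i^-$. The first two terms become $n(\nu_i-1)$ and $-\frac n2(\nu_i-1)$, so the right side becomes $\frac n2\ln\nu_i$.

On $\mathcal E_t$, the error of these substitutions, summed over $i$, is $o(K)$. For the first term, use $|\alpha_i|\sqrt{\nu_i}\le|c_i|/\kappa$ and the Cauchy–Schwarz inequality. For the second, use $\sum\alpha_i^2\le2/\kappa$. The product of the $\nu_i$ telescopes, so
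$$\prod_{i\le t}L_i\ge e^{-o(K)}\chi_t^{-K/2}(\omega_t/\tau)^{-N/2}.$$
Comparison with Eq. (8) completes the proof. ∎

### C. Performance limit of all codes and decoders

Proposition 1 produces events of probability $e^{-o(K)}$. The next two lemmas turn such events into statements about MMSEs.

**Lemma 2.** *Let $(z_k,O_k)$, $k\le n$, be independent pairs with $\mathbb Ez_k^4\le C$, and let $M=n^{-1}\sum_k\mathbb E\,{\rm Var}(z_k|O_k)$. For $\epsilon>0$, every randomized estimate $\hat z$ based on the $O_k$ satisfies*
$$\mathbb P\big(|z-\hat z|^2\le n(M-\epsilon)\big)\le e^{-cn},$$
*where $c>0$ depends only on $\epsilon$ and $C$.*

*Proof.* Take $L=\lceil2\sqrt C/\epsilon\rceil$ copies $z^{(l)}$ that are conditionally independent given the $O_k$, and let $\bar z$ be their mean. By Jensen's inequality, the $L$th power of the probability is at most the probability that all copies are that close to $\hat z$. This event implies $\sum_l|z^{(l)}-\bar z|^2\le Ln(M-\epsilon)$.

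The left side is a sum of $n$ independent nonnegative variables with bounded second moments. Its mean $(L-1)nM$ exceeds the right side by at least $Ln\epsilon/2$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives the claim. ∎

Let $m_K(r)$ be the MMSE per symbol at SNR $r$ when $x$ is uniform on $\mathcal C'$.

**Lemma 3.** *Let $\gamma_K$ be bounded. Suppose that one randomized estimator at SNR $\gamma_K$ attains $|x-\hat x|^2\le KE_K$ with probability at least $p=e^{-o(K)}$, for each $x\in\mathcal C'$. Then $m_K(\gamma_K+2h)\le E_K+o(1)$ for every fixed $h>0$.*

*Proof.* We may assume that $p\to0$, and clip $\hat x$ to the convex hull of $\mathcal X^K$. Let $w$ be an observation at SNR $\gamma_K+h$. Then $\varrho w+\sqrt{1-\varrho^2}\,g$ is an observation at SNR $\gamma_K$, where $\varrho^2=\gamma_K/(\gamma_K+h)$.

Borell's reverse hypercontractive inequality [17] states that $\mathbb Ef(G)f'(G')\ge\|f\|_{1-\varrho}\|f'\|_{1-\varrho}$ for nonnegative functions of $\varrho$-correlated standard Gaussian vectors. For $[0,1]$-valued functions with means at least $p$, the right side is at least $p_1=p^{2/(1-\varrho)}$.

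Fix $x$. Apply this to the success probability of the estimator as a function of its noise, and to the indicator that the conditional success probability given $w$ is below $p_1$. It shows that the latter event has probability less than $p$. Hence $L=\lceil K/p_1\rceil=e^{o(K)}$ runs from the same $w$ contain a successful estimate with probability $1-o(1)$.

Take a fresh observation $w'=\sqrt hx+g$, and select the run minimizing $|w'-\sqrt h\hat x|$. Its squared error exceeds the best in the list by at most $4h^{-1/2}\max_l|g\cdot(\hat x_l-x)|$. The mean of this quantity is $O(\sqrt{K\ln L})=o(K)$. ∎

*Proof of the converse in Theorem 1.*

**Step 1: constraints on the profile.** Suppose that $t<T$ and $\chi_t,\omega_t\ge\kappa$. By Eq. (6) and Proposition 1, $\mathbb Q_t(\mathcal E_t|x)\ge e^{-o(K)}$ for every $x\in\mathcal C'$.

Let query $t+1$ lie in space $j$. Estimate $z^j$ by the combination of its frame vectors, including this query, with coefficients $\sqrt n\,c_i$. On $\mathcal E_t$, the error per component is $v_{t+1}+o(1)$. For $j=2,3,4$, Lemma 2 applies under $\mathbb Q_t$ and gives $v_{t+1}\ge M_j-o(1)$, with $M_j$ evaluated at the SNRs of time $t$. By Eq. (5), the three cases read
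$$r_{t+1}\le\Phi(A_t,b_t)+\epsilon_K,\qquad s_{t+1}\le\Psi(A_t,b_t)+\epsilon_K,\qquad b_{t+1}\le\Theta(s_t)+\epsilon_K,\tag{9}$$
where $\epsilon_K\to0$ does not depend on $t$. In each case the other three variables are unchanged. A query in space 1 changes only $A$.

**Step 2: constraints on the code.** We claim that
$$\limsup_K m_K(r+h)\le\psi(r)\qquad\text{for all }r,h>0.\tag{10}$$
If $a(r)=1$, this follows from (a). Otherwise take $1\le\bar A<A'<a(r)$. Then $\Gamma(A')\le r$ and $\Psi(\bar A,b_{A'})<s_{A'}$.

Put $1/\kappa=1+\max(r+\bar A,\ b_{A'}+s_{A'}+1/\tau)$. For large $K$, induction using Eq. (9) shows that, as long as $A_t\le\bar A$,
$$s_t\le s_{A'},\qquad b_t\le b_{A'}+\epsilon_K,\qquad r_t\le\Phi(A',b_{A'}+\epsilon_K)+\epsilon_K\le r+o(1).$$
These bounds keep $\chi_t,\omega_t\ge\kappa$. The strict inequality for $\Psi$ absorbs the errors, so they do not accumulate.

Since $\chi_T\to0$, there is a first $t$ with $A_{t+1}>\bar A$. Query $t+1$ lies in space 1, and $\chi_{t+1}<1/(r_t+\bar A)$. Under $\mathbb Q_t$, the estimate of Step 1 depends on $x$ only through observations of total SNR $r_t$. Lemma 3 gives
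$$m_K(r_t+2h)\le1/(r_t+\bar A)+o(1).$$
By (a), $m_K(r+3h)\le1/(r+\bar A)+o(1)$. Letting $\bar A\uparrow a(r)$ proves Eq. (10), since $h$ is arbitrary.

**Step 3: reduction to one symbol.** Let $x$ be uniform on $\mathcal C'$, and observe the process $rx+B_r$, where $B$ is a standard Brownian motion in $\mathbb R^K$. Let $J$ be a uniform index and put $X=x_J$. Its law $P_K$ tends to $P_X$.

Fix a small $h$. Let $\mathcal S_r$ be generated by $J$ and the other coordinates of the process up to time $r+2h$. By (c), the resulting error curve $m'$ satisfies
$$m_K(r+2h)\le m'(r)\le m_K(r+2h)+Ch .$$
Applying Eq. (10) on a finite grid of spacing $h$ gives $m'\le\psi+C'h$ on $[0,1/h]$ for large $K$.

Let $r_h=\inf\{r:m'(r)\le C'\sqrt h\}$. It is below $1/h$ by (c). Disclose $X$ completely for $r\ge r_h$. Next write $P_X=(1-\sqrt h)P_K+\sqrt hP''$, which is possible for large $K$. With probability $\sqrt h$, draw $X$ from $P''$ instead and disclose it at the start.

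The result is a disclosure for $P_X$, with error curve $(1-\sqrt h)m'(r)\mathbf 1_{r<r_h}\le\psi(r)$. By (c), its area differs from $\int m_K$ by an amount that tends to zero with $h$, uniformly in $K$. Finally, (b) and Eq. (6) give
$$\tfrac12\int_0^\infty m_K=K^{-1}\ln|\mathcal C'|=K^{-1}\ln|\mathcal C|-o(1).$$
Thus the rate is at most the right side of Eq. (4). ∎

### D. Computationally feasible coding and decoding

The following detector is an orthogonalized form of generalized vector approximate message passing [5], [7]. Its analysis uses the usual conditioning argument [5], [6], with orthogonalization as in [12].

**Proposition 2.** *Let $x$ consist of independent copies of a block in $\mathcal X^L$ with average power one, each carrying side information known to the decoder. Let $M_1(r)$ be the MMSE per symbol of a block. If $M_1<\psi$ on $[0,\bar r]$, then for some $r>\bar r$ boundedly many products with $H$ and $H^{\rm T}$ yield a vector*
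$$\sqrt r\,x+g+o_P(\sqrt K),$$
*where $g$ is independent of $x$ and of the side information.*

*Proof.* If $M_1(0)=0$, then $x$ is known. Otherwise $M_1$ is positive. Work in the original model, with $z^1=x$, $z^2=V^{\rm T}x$, $z^3=Dz^2$ and $z^4=Uz^3$. The decoder visits the spaces cyclically. We maintain three properties, up to errors $o_P(\sqrt n)$.

1. The coordinates of the $z^j$ along the frames are $\sqrt n\,c_i$, for a profile independent of $K$.
2. For each answer, the decoder can form the observation (7). The $g_i$ are independent of each other, the $z^j$, $y$ and the side information.
3. Each frame vector, multiplied by $\sqrt n$, is a fixed local function of these observations.

Here *local* means blockwise in space 1, using the side information, and componentwise in space 4, using $y$. In spaces 2 and 3 it means linear, with coefficients polynomial in $D$ and $D^{\rm T}$.

On visit $k$ to space $j$, form a local estimate of $z^j$ whose reciprocal error is at least $1/M_j-1/k$.

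- In space 1, use the posterior mean, which is Lipschitz in the observations.
- In space 4, approximate the posterior mean in $L^2$ by a bounded function that is uniformly Lipschitz in the Gaussian observations.
- In spaces 2 and 3, replace $(AI+bD^{\rm T}D)^{-1}$ in the posterior mean by a polynomial approximation on $[0,\lambda_{\max}]$.

Within each space, all normalized inner products of these vectors and $z^j$ converge to constants. Indeed, $z^2$ is within $o_P(\sqrt K)$ of a standard Gaussian vector. Also, $z^4$ is uniform on a sphere of squared radius $N(\tau+o_P(1))$. Any two of its components converge in total variation to independent Gaussians, which gives the law of large numbers in space 4 by a second moment computation.

Query the normalized component of the estimate orthogonal to the frame. Skip the query if that component is $o_P(\sqrt n)$. The new residual is at most the error of the estimate, and it is positive because $M_j>0$.

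Condition on the $z^j$, $y$, the side information and the past. The answer $p_i$ is uniform among unit vectors that are orthogonal to its frame and have the prescribed inner product with the signal $z$ of its space. Thus
$$\sqrt n\,p_i=\frac{c_i}{v_i^-}\Big(z-\sqrt n\sum_lc_lp_l\Big)+\sqrt{\frac{v_i}{v_i^-}}\,g_i+o_P(\sqrt n),$$
where the sum runs over the preceding frame. Solving for $\alpha_iz+g_i$ preserves all three properties.

The procedure needs only $H$ and $H^{\rm T}$. Store a vector $p$ of space 2 as $Vp$, and one of space 3 as $Up$. Queries then cost nothing, while multiplication by $D$ or $D^{\rm T}$ is one product.

By Eq. (5), the visits to spaces 1 to 4 achieve, respectively,
$$A\ge1/M_1(r)-r,\qquad r\ge\Phi(A,b),\qquad s\ge\Psi(A,b),\qquad b\ge\Theta(s),$$
each up to $1/k$. All four variables are nondecreasing. Suppose that $r$ has a limit $r_\infty\le\bar r$. Then $\lim A\ge1/M_1(r_\infty)-r_\infty>a(r_\infty)$, so eventually $A\ge A'$ for some $A'$ with $\Gamma(A')>r_\infty$. The limits of $b$ and $s$ dominate every iterate of Eq. (3) for $A'$. Hence $r_\infty\ge\Gamma(A')$, a contradiction.

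So $r>\bar r$ after finitely many visits. Combining the observations in space 1 gives the required vector. ∎

*Proof of achievability in Theorem 1.* Take a disclosure with $m\le\psi$ and positive area. Reveal $X$ at the start with a small probability, and choose $\bar r$ with $\psi(\bar r)>0$ so that $[0,\bar r]$ carries nearly all the area. The new curve satisfies $m\le\psi-3\epsilon$ on $[0,\bar r]$, for some $\epsilon>0$.

Put $r_j=j\bar r/J$ and $Y_r=\sqrt rX+Z$. For $0\le j<J$, let $S_j$ list finely quantized posterior laws of $X$ given $\mathcal S_{r_1},\dots,\mathcal S_{r_{j+1}}$. Let $S_J=(S_{J-1},X)$. The MMSE is uniformly continuous in the prior for bounded SNR. Fine quantization therefore gives
$$m(r_{j+1})\le{\rm mmse}(X|S_j,Y_r)\le m(r)+\epsilon\qquad(r_j\le r\le r_{j+1}).\tag{11}$$

Draw a random superposition code of length $L$ along $S_0,\dots,S_J$, with layer 0 known to the decoder. Give layer $j$ a rate just below $I(S_j;Y_{r_j}|S_{j-1})$, or zero if that information vanishes. By the superposition coding theorem [18], layers up to $j$ can be decoded at SNR $r_j$ with error tending to zero as $L\to\infty$. Moreover, (b) and Eq. (11) give
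$$\sum_{j=1}^JI(S_j;Y_{r_j}|S_{j-1})=\sum_{j=0}^{J-1}\big[I(X;Y_{r_{j+1}}|S_j)-I(X;Y_{r_j}|S_j)\big]\ge\frac{\bar r}{2J}\sum_{j=1}^Jm(r_j).$$
The right side tends to $\frac12\int_0^{\bar r}m$ as $J\to\infty$.

Fix a large $L$. Use an independent codebook in each block of $x$, with its index shifted by a known uniform dither. The fewer than $L$ leftover symbols are fixed and negligible. Treat the codebook as side information. Decoding the available layers and then estimating each symbol gives $M_1\le m+2\epsilon<\psi$ on $[0,\bar r]$.

Apply Proposition 2 and decode each block to its nearest codeword. Decision boundaries have probability zero, so the $o_P(\sqrt K)$ term changes only $o_P(K)$ decisions. The fraction of wrong blocks is therefore arbitrarily small for large $L$. An outer code removes these errors: for every rate below one, concatenated binary codes correct some positive fraction of errors in polynomial time [19].

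In this ensemble the symbols of $x$ are independent with law $P_X$. Fix good codebooks and dithers, and discard the vanishing fraction of messages with atypical composition or nonvanishing error. The remaining words are distinct and form the required code. ∎

## IV. Example: Welch bound equality sequences

We now take $\mathcal X=\{\pm1\}$, uniform $P_X$ and $\beta>1$. Welch bound equality sequences (WBES) correspond to $D=\sqrt\beta\,[I_N\ 0]$. Unless stated otherwise, the output is $y=Hx+\sigma g$ with $\sigma>0$. The spectral efficiency is $\beta C_\delta$ nats per output.

The composition constraint is immaterial here. Multiplying all codewords by one sign vector does not change the decoding problem, and a random sign vector makes almost all of them nearly balanced.

### A. Sublinear budgets

**Corollary 1.** *For binary inputs and WBES, as $\beta\to\infty$,*
$$\lim_{\sigma\to0}\beta C_0=\tfrac12\ln\big(\tfrac e2\,\beta\ln\beta\big)+o(1).$$
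*The same expression bounds $\beta C_0$ from above, uniformly over the spectra and channels of Section II.*

*Proof.* Every spectrum has mass at least $1-1/\beta$ at zero. Hence $\Gamma(A)\le A/(\beta-1)$, and
$$a(r)\ge a_0(r):=\max(1,(\beta-1)r).$$
For WBES with Gaussian noise, $b_A=\sigma^{-2}$, so $a\downarrow a_0$ as $\sigma\to0$.

Let $p_\pm$ be the densities of $\pm\sqrt r+Z$. A bit whose less likely value has probability $q$ has MMSE
$$\mu(q,r)=4\int\frac{q(1-q)p_+p_-}{qp_++(1-q)p_-}=4q(1-q)\,\mathbb E\frac1{1-q+q\Lambda},\qquad\Lambda=e^{2r+2\sqrt rZ}.\tag{12}$$
Fix $u\in(0,1)$.

*Upper bound.* Let $q$ be the smaller posterior probability given $\mathcal S_1$. Since $\mu(q,1)\ge cq$ and $m(1)\le1/\beta$, we have $\mathbb Eq\le C/\beta$. The integrand in Eq. (12) is at most $(qp_+)^{1-u}p_-^u$. Thus
$$m(r)\le C\beta^{u-1}e^{-2ru(1-u)}\qquad(r\ge1).$$
With $r_1=\frac{1+u}{2(1-u)}\ln\beta$, this gives $\beta\int_{r_1}^\infty m=o(1)$. Also,
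$$\beta\int_0^{r_1}m\le\beta\int_0^{r_1}\frac{dr}{r+a_0(r)}=1+\ln(\beta r_1)+o(1).$$

*Lower bound.* Choose $q(r)\le1/2$ with $4q(1-q)=1/a(r)$. Start a symmetric two-state Markov process at $X$, and let $\mathcal S_r$ reveal its path from the time at which its flip probability equals $q(r)$. The error curve is $\mu(q(r),r)$, which is at most $\psi(r)$ by (a). By Fatou's lemma, we may replace $a$ by $a_0$ in the limit $\sigma\to0$.

For $r\le1$, Jensen's inequality bounds the expectation in Eq. (12) below by $1-q(e^{4r}-1)=1-O(1/\beta)$. For $1\le r\le r_2:=\frac{1-u}2\ln\beta$, the expectation is at least $1-\mathbb E(q\Lambda)^u=1-O(\beta^{-u^3})$. Therefore
$$\beta\int_0^\infty m\ge\big(1-O(\beta^{-u^3})\big)\,\beta\int_0^{r_2}\frac{dr}{a_0(r)}=1+\ln(\beta r_2)+o(1).$$
Letting $u\to0$ proves the claim. ∎

### B. Linear budgets

Define
$$G_0=\frac12\ln\Big(1+\frac\beta{1+\sigma^2}\Big),\qquad G_1=\frac\delta2\ln\Big(1+\frac1{\sigma^2}\Big),\qquad G=\min(\beta\ln2,\ G_0+G_1).$$

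**Theorem 2.** *For binary inputs, WBES and Gaussian noise, there is an absolute constant $c_0$ such that, for all $\beta>1$, $\sigma>0$ and $\delta\in[0,1]$,*
$$|\beta C_\delta-G|\le\ln(1+G)+c_0 .$$

For $\sigma^2=1/\beta$ and $\beta\to\infty$, this gives $C_\delta/C_1\to(1+\delta)/2$. For $\sigma^2=4^{-\beta}$, it gives $C_\delta/C_1\to\delta$. In both regimes, approaching the Shannon capacity requires $(1-o(1))N$ products.

The converse uses a counting lemma. Let $h_2$ denote binary entropy.

**Lemma 4.** *Let $1\le T\le K/2$ and $\epsilon\le1/4$. At most $4^Te^{Kh_2(2\epsilon)}$ points of $\{\pm1\}^K$ lie within squared distance $\epsilon K$ of a given subspace of dimension at most $T$.*

*Proof.* Guruswami and Sinop [20] proved that, for $k\ge T$, any real matrix has at most $k$ columns whose span approximates it with squared Frobenius error at most $(k+1)/(k+1-T)$ times the best rank-$T$ error. Apply this with $k=2T-1$ to the matrix whose rows are the points in question.

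A uniform row is then predicted linearly from $2T-1$ of its bits, with total mean square error at most $2\epsilon K$. Taking signs gives at most $2\epsilon K$ expected bit errors. By Fano's inequality and concavity of $h_2$, the entropy of the row is at most $2T\ln2+Kh_2(2\epsilon)$. ∎

We also use the following elementary bound. For $k\le d-2$, the $k$-dimensional marginal of the uniform law on a sphere of squared radius $R^2$ in $\mathbb R^d$ has density at most
$$\big(d/(2\pi R^2)\big)^{k/2}.\tag{13}$$
All implicit constants below are absolute.

*Proof of the upper bound.* We always have
$$\beta C_\delta\le\beta\ln2,\qquad \beta C_\delta\le\tfrac12\ln(1+\beta/\sigma^2)\le G_0+\tfrac12\ln(1+\sigma^{-2}).$$
These settle the cases $\beta<4$, $\sigma\ge1$ and $\delta=1$. Assume that none of them holds.

Reveal $U$, so that we may take $y=DV^{\rm T}x+\sigma g$. Each product is now simulated by one query in space 1 or 2. Append the decoder's guess as a query, and pad to $T=\delta N+o(N)<N$ queries. Let $d_t$ be the squared distance from $x$ to the span of frame 1 after step $t$. Put $\epsilon=1/(\beta\ln\beta)$. On success there is a first time $t_*$ with $d_{t_*}<\epsilon K$.

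Let $\mathbb Q$ now be the law under which $x$, $V$ and $y\sim\mathcal N(0,(\beta+\sigma^2)I)$ are independent. Let $L_t$ be the likelihood ratio of the true law to $\mathbb Q$, given $x$, $y$, the decoder's randomness and the first $t$ answers. We restrict to $|y|^2\le2N(\beta+\sigma^2)$, an event of true probability $1-o(1)$.

The span of the first $N$ coordinate vectors of space 2 contains an $(N-T)$-dimensional subspace orthogonal to the frame. Under $\mathbb Q$, the projection of $V^{\rm T}x$ onto it is conditionally a marginal of a sphere of squared radius $d_t$. Apply Eq. (13) there. In the other $T$ directions, bound the noise density by $(2\pi\sigma^2)^{-T/2}$. This gives
$$L_t\le B\Big(\frac{\epsilon K}{d_t}\Big)^{(N-T)/2},\qquad B=e^{O(N)}\Big(1+\frac\beta{\sigma^2}\Big)^{T/2}\epsilon^{-(N-T)/2}.$$

Under $\mathbb Q$, the frames are independent of $x$. Since $\beta h_2(2\epsilon)=O(1)$, Lemma 4 gives
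$$\mathbb Q(t_*=t)\le e^{O(N)}/|\mathcal C| .$$

If query $t$ lies in space 1, the event $t_*=t$ is determined before the answer. On this event $L_{t-1}\le B$, so its true probability is at most $B\,\mathbb Q(t_*=t)$.

If query $t$ lies in space 2, the part of the event with $d_t\ge d_{t-1}/8$ has true probability at most $8^{N/2}B\,\mathbb Q(t_*=t)$. For the other part, note that under $\mathbb Q$ the ratio $d_t/d_{t-1}$ is conditionally ${\rm Beta}((K-t)/2,1/2)$. Its true probability is therefore at most
$$O(\sqrt K)\,B\int_0^{1/8}w^{(K-N)/2-1}\,dw\le O(\sqrt K)\,B\,2^{-K}\le O(\sqrt K)\,B/|\mathcal C|,$$
where we used $\beta\ge4$.

Summing over $t$, the success probability is at most $e^{O(N)}B/|\mathcal C|+o(1)$. Consequently,
$$\beta C_\delta\le\frac\delta2\ln\Big(1+\frac\beta{\sigma^2}\Big)+\frac{1-\delta}2\ln(\beta\ln\beta)+O(1)\le G_0+G_1+\tfrac12\ln\ln\beta+O(1).$$
Since $G\ge G_0\ge\frac12\ln(\beta/2)$, the upper bound follows. ∎

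*Proof of the lower bound.* Put $\ell=\min(\beta,\,1+G_1/\ln2)$. Reserve a last group of $\ell N+o(N)$ symbols, and divide the others into a large fixed number of equal groups. These are decoded by successive cancellation, as in [21].

Let $x'$ be the part of $x$ not yet cancelled, with $|x'|^2=uN+o(N)$. Two products give
$$w=H^{\rm T}\big(y-H(x-x')\big).$$
The law of $w$ is invariant under rotations fixing $x'$. Moreover, $w\cdot x'=|x'|^2+o_P(K)$ and $|w|^2=K(u+\sigma^2)+o_P(K)$. Hence $w=x'+\sqrt v\,g+o_P(\sqrt K)$, with $v\le u+\sigma^2$.

Let $I_X(r)$ be the mutual information of a uniform bit at SNR $r$. An independent random code for the next group achieves any rate below $I_X(1/(u+\sigma^2))$ by threshold decoding. Indeed, the perturbation changes the information density of the true word by $o_P(K)$, and the other words are independent of $w$.

The binary MMSE is at least $1-r$, so $I_X(r)\ge r/2-r^2/4$. As the groups become finer, their total spectral efficiency approaches
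$$\int_\ell^\beta I_X\Big(\frac1{u+\sigma^2}\Big)du\ \ge\ \frac12\ln\frac{\beta+\sigma^2}{\ell+\sigma^2}-\frac14\ \ge\ G_0-\frac12\ln\ell-O(1).\tag{14}$$

For the last group, use a code of minimum Hamming distance at least $N/4$. Greedy selection provides such codes up to spectral efficiency $\ell\ln2-\frac14\ln(4e\ell)$. Read $T=\lfloor\delta N\rfloor$ rows of $H$, forming a matrix $H_T$, and decode by minimum distance on those outputs.

Outside an event of vanishing probability, an error requires a competing word $\tilde x$ with $|H_T(x-\tilde x)|\le3\sigma\sqrt T$. Since $|x-\tilde x|^2\ge N$, Eq. (13) and the volume of a ball bound this probability by $(25\sigma^2)^{T/2}$ for each competitor. Use a single codeword if $\delta=0$ or $25\sigma^2\ge1$. In all cases, the last group contributes at least
$$\min\big(\ell\ln2-\tfrac14\ln\ell,\ G_1\big)-O(1).\tag{15}$$

If $\ell<\beta$, then $\ell\ln2\ge G_1$, and Eqs. (14) and (15) sum to at least $G_0+G_1-\frac34\ln\ell-O(1)$. If $\ell=\beta$, then $G_1\ge(\beta-1)\ln2$, and Eq. (15) alone is at least $\beta\ln2-\frac14\ln\ell-O(1)$. Finally, $\ell\le1+G/\ln2$, which gives the lower bound. ∎

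## V. Summary

We have determined the capacity under a sublinear number of matrix-vector products for linear vector channels with Haar singular bases, bounded spectra, finite input alphabets and outputs satisfying Eq. (1). The saddle point equations of [1] define a curve $\psi$. Every decodable code has a subcode of the same rate whose MMSE asymptotically lies below this curve, and superposition codes approach the largest area that the constraint permits.

For binary WBES with Gaussian noise, we have also found the trade-off between rate and products for every budget, up to a logarithmic additive error. The exact value of $C_\delta$ for $0<\delta<1$ at a fixed load remains open, as does the case of codes designed with knowledge of $H$.
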